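\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xsf}{\mathsf{X}}
\newcommand{\Ysf}{\mathsf{Y}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\minL}{\underline{L}}
\newcommand{\minLL}{\underline{\LL}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cube}[1]{\{-1,1\}^{#1}}

\title{Convexifiable Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which losses, convex or not, allow an efficient learner to match the
best bounded linear predictor on every distribution. To each loss we attach a
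\emph{degree}, defined by polynomial minorants of its partial losses. We show
that the smallest exact convex surrogate for a loss of degree $k$ on $d$
features has dimension $\Theta(d^k)$, and that every loss of finite degree can
be learned to excess risk $\epsilon$ in time polynomial in $d$ and
$1/\epsilon$. We prove the converse for smooth proper composite losses, for
analytic losses and for piecewise affine losses. It holds unconditionally for
statistical query learners, and for all learners if noisy sparse parities are
hard. In these three families, therefore, a convex surrogate succeeds whenever
any efficient algorithm does. The criteria are explicit. A non-constant smooth
proper composite loss is tractable exactly when the ratio of its weight
function to the derivative of its link has no zero of infinite order; the
convex ones are those of degree one. A non-polynomial analytic margin loss is
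intractable exactly when it has the symmetry that makes it immune to label
noise.
\end{abstract}

\section{Introduction}

A loss is \emph{tractable} if some efficient learner can, whatever the
distribution of the data, predict as well under that loss as the best bounded
linear predictor. The hypothesis it returns need not be linear. A \emph{convex
surrogate} is a convex optimisation problem that is solved in place of the
problem of interest. This paper asks which losses are tractable, which have a
convex surrogate that gives up nothing, and how large that surrogate must be.

Reid and Williamson \cite{RW} characterised the proper composite losses that
are convex, and their results show that convexity has a price. It severely
restricts the weight functions that can be paired with a given link, and it
excludes robustness to label noise (see also \cite{LS}). They also asked which
convex surrogate is best. The reason for paying the price is computational:
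even square loss with the logistic link can have exponentially many local
minima \cite{AHW} and is hard to minimise \cite{Sima}. These facts, however,
concern finding the best linear predictor. They do not show that its risk
cannot be matched.

The usual way to match it is to approximate by polynomials
\cite{KKMS,SSS,KT}. The degree then grows as the excess risk tends to zero, so
the number of features is superpolynomial, although kernels can absorb this
cost when Euclidean norms are bounded by constants. Other work accepts a
multiplicative error \cite{BLSS,BS,GGKS}, or replaces the given loss by the
convex loss that matches the link \cite{GGKS,HTY}. There are lower bounds for
particular problems, such as halfspaces \cite{DLS,Dan} and single neurons
\cite{DKMR}. Our aim is a classification of the losses themselves. It starts
from the observation that a polynomial need only follow the loss closely where
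the conditional regret is small. For many losses one fixed degree then gives no
error at all. In the families we study, when no fixed degree does, the loss can
conceal a parity function.

In \S\ref{sec:losses} we define tractability and convex surrogates.

In \S\ref{sec:degree} we introduce the degree of a loss. We show that, for
every loss, it is the exponent of the dimension of the smallest exact surrogate
(Theorem~\ref{thm:dimension}), and that finite degree implies tractability.

In \S\ref{sec:parities} we give a condition on a loss that defeats convex
surrogates, statistical query learners and, under a standard assumption, all
polynomial time learners.

In \S\ref{sec:characterisation} we prove the main result
(Theorem~\ref{thm:main}): a smooth proper composite, analytic or piecewise
affine loss either has finite degree or satisfies that condition. In each
family we say explicitly which alternative occurs.

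We close in \S\ref{sec:conclusions} with what remains open.
Appendix~\ref{app:even} constructs a polynomial on the Boolean cube that is
needed for piecewise affine losses.

\section{Losses, Learners and Surrogates}
\label{sec:losses}

Let $\Ycal$ be a finite set of labels, $\Pcal$ the simplex of distributions on
$\Ycal$, and $I:=[-1,1]$. A \emph{loss} $\lambda$ is a family of Lipschitz
\emph{partial losses} $\lambda_y\colon I\to[0,M]$, $y\in\Ycal$. Any other
bounded interval of predictions can be rescaled to $I$. The loss is fixed
throughout: constants may depend on it and algorithms may evaluate it. For
$\eta\in\Pcal$ the \emph{conditional risk}, \emph{conditional Bayes risk} and
\emph{regret} are
\[
 L(\eta,v):=\sum_y\eta_y\lambda_y(v),\qquad
 \minL(\eta):=\min_{v\in I}L(\eta,v),\qquad
 \Delta L(\eta,v):=L(\eta,v)-\minL(\eta).
\]

\subsection{Tractability}

An \emph{experiment} is a distribution $\PP$ of $(\Xsf,\Ysf)$ on
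$[-1,1]^d\times\Ycal$. A \emph{hypothesis} is a possibly randomised map
$h\colon[-1,1]^d\to I$, with risk $\LL(h,\PP):=\EE\lambda_{\Ysf}(h(\Xsf))$. Let
$\minLL_B(\PP)$ be the infimum of the risks of the linear predictors
$x\mapsto\inner{\theta}{x}$ with $\|\theta\|_1\le B$ and
$\inner{\theta}{\Xsf}\in I$ almost surely. When $B=1$ the second condition is
automatic, and the predictors are the convex combinations of signed features
familiar from boosting.

We call $\lambda$ \emph{tractable} if there is a learner that, given $B\ge1$,
$\epsilon>0$ and independent examples from any experiment, returns a hypothesis
of expected risk at most $\minLL_B(\PP)+\epsilon$, with training and prediction
time polynomial in $d$, $B$ and $1/\epsilon$. We call it \emph{SQ-tractable} if
the same risk can be achieved, in any amount of time, from polynomially many
statistical queries \cite{Kearns}. Such a query asks for the expectation of a
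$[-1,1]$-valued function of $(\Xsf,\Ysf)$ to inverse polynomial tolerance.

\subsection{Convex Surrogates}

A \emph{convex surrogate of dimension $N$} consists of convex functions
$\Lambda_{x,y}\colon\RR^N\to(-\infty,\infty]$, one for each possible example,
and a hypothesis $h_u$ for each $u\in\RR^N$. One minimises
$\EE\Lambda_{\Xsf,\Ysf}(u)$ and predicts with $h_u$. The dependence on $x$ is
arbitrary, so every choice of features, convex loss and regulariser is covered.

\begin{definition}
A convex surrogate is \emph{exact} if
\begin{itemize}
\item[\rm(E1)] for each $\theta\in\RR^d$ there is a $u_\theta$ with
$\Lambda_{x,y}(u_\theta)\le\lambda_y(\inner{\theta}{x})$ for all $y$ and all
$x$ such that $\inner{\theta}{x}\in I$; and
\item[\rm(E2)] $\EE\lambda_y(h_u(x))\le\Lambda_{x,y}(u)$ for all $u,x,y$.
\end{itemize}
It is \emph{consistent} if, for every finitely supported $\PP$, the surrogate
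risk attains a finite minimum and every minimiser $u$ satisfies
$\LL(h_u,\PP)\le\minLL_\infty(\PP)$.
\end{definition}

Exactness says that the surrogate upper bounds the loss and costs nothing at
linear predictors. Consistency asks only that minimising the surrogate works.

We use two standard facts. The first is Fenchel duality
\cite[Theorem 16.4]{Rock}. The second is the minimax theorem; see \cite{GPT}
for a recent characterisation of surrogates of this kind.
\begin{itemize}
\item[(F1)] If $f_1,\dots,f_r$ are finite convex functions on a non-empty convex
set $U\subseteq\RR^N$ and $\sum_i f_i\ge c$, then there are affine functions
$a_i$ on $\RR^N$ with $a_i\le f_i$ on $U$ and $\sum_i a_i\equiv c$.
\item[(F2)] Given $t\in\RR^{\Ycal}$, there is a distribution $\mu$ on $I$ with
$\EE_\mu\lambda_y\le t_y$ for all $y$ if and only if
$\sum_y\eta_yt_y\ge\minL(\eta)$ for all $\eta\in\Pcal$.
\end{itemize}
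On the cube $\cube{m}$, expectations and norms refer to the uniform
distribution. We write $\chi_S(b):=\prod_{j\in S}b_j$ and
$\hat f(S):=\EE[f\chi_S]$. The degree of $f$ is the largest $|S|$ with
$\hat f(S)\ne0$.

\section{The Degree of a Loss}
\label{sec:degree}

\begin{definition}
A \emph{certificate of degree $k$ at $\eta\in\Pcal$} is a family of polynomials
$p_y$ of degree at most $k$, one for each $y$ with $\eta_y>0$, such that
\begin{equation}\label{eq:cert}
 p_y\le\lambda_y\quad\text{and}\quad\sum_y\eta_yp_y\ge\minL(\eta)
 \qquad\text{on }I.
\end{equation}
The \emph{degree} $\deg\lambda$ is the least $k$ for which every $\eta$ has
such a certificate, or $\infty$ if there is no such $k$.
\end{definition}

By (F1), convex losses have degree at most one. Every certificate satisfies
\begin{equation}\label{eq:certbounds}
 |p_y|\le M/\eta_y\quad\text{and}\quad
 0\le\eta_y(\lambda_y-p_y)\le\Delta L(\eta,\cdot)\qquad\text{on }I.
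\end{equation}
The first bound allows us to pass to limits in $\eta$, so it is enough to
exhibit certificates in the interior of $\Pcal$. The second says that $p_y$
must follow $\lambda_y$ wherever the regret is small.

\subsection{The Smallest Exact Surrogate}

Let $N_\lambda(d)$ be the least dimension of an exact convex surrogate on $d$
features, or $\infty$ if none exists.

\begin{theorem}\label{thm:dimension}
Let $\lambda$ be any loss and let $k\ge1$.
\begin{enumerate}
\item If $\deg\lambda\le k$ then there is an exact and consistent convex
surrogate of dimension less than $\binom{d+k}{k}$.
\item If $\deg\lambda\ge k$ then $\liminf_{d\to\infty}N_\lambda(d)/d^k>0$.
\end{enumerate}
Thus $N_\lambda(d)=\Theta(d^{\deg\lambda})$ when $1\le\deg\lambda<\infty$, and
$N_\lambda$ grows faster than every polynomial when $\deg\lambda=\infty$.
\end{theorem}

The lower bound uses Sherstov's pattern matrices \cite{Sher}. Its conclusion
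parallels the theorem that the Sherali--Adams hierarchy is as strong as general
linear programs for constraint satisfaction \cite{CLRS}.

\begin{proof}
1. For $z\in\RR^k$ let $F_y(z)$ be the minimum of $\EE_\mu\lambda_y$ over the
distributions $\mu$ on $I$ whose first $k$ moments are $z$, or $\infty$ if there
are none. The $F_y$ are closed convex functions with a common compact domain.
Let $z$ be in this domain, let $\mu_y$ attain $F_y(z)$, and let $\mu$ be any one
of the $\mu_y$. Since these distributions share their first $k$ moments, a
certificate at $\eta$ gives
\[
 \sum_y\eta_yF_y(z)\ \ge\ \sum_y\eta_y\EE_{\mu_y}p_y
 \ =\ \EE_\mu\sum_y\eta_yp_y\ \ge\ \minL(\eta).
\]
By (F2), some randomised prediction has expected loss at most $F_y(z)$ for
every $y$.

Expand $\inner{\theta}{x}^j$ for $j=1,\dots,k$ and replace each monomial
$\theta^\alpha$ by a new variable $u_\alpha$. This defines $z(u,x)\in\RR^k$,
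linear in $u$. Put $\Lambda_{x,y}(u):=F_y(z(u,x))$ and let $h_u(x)$ be the
prediction just found (or any prediction, off the domain). Then (E2) holds, and
(E1) holds with $u_\alpha=\theta^\alpha$. For finitely supported $\PP$ the
surrogate risk is a closed function with compact domain composed with a linear
map, and is finite at $u=0$. It therefore attains its minimum, and consistency
follows from (E1) and (E2).

2. Suppose there are exact surrogates of dimension $N=o(d^k)$ along some
sequence $d\to\infty$. We construct a certificate of degree $k-1$ at an
arbitrary interior $\eta$. Fix $m$ and take $m$ disjoint blocks of
$n:=\lfloor d/m\rfloor$ coordinates. Let $x$ be uniform on $\cube{d}$.
Independently, let $\theta:=\frac1m\sum_{j}\sigma_je_{i_j}$, where $\sigma_j$
is a uniform sign and $i_j$ is uniform in block $j$. Put
$b_j:=\sigma_jx_{i_j}$. Then $b$ is uniform on $\cube{m}$ and
$\inner{\theta}{x}=\bar b:=\frac1m\sum_jb_j$.

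Let $U$ be the convex hull of the corresponding points $u_\theta$. On $U$ the
$\Lambda_{x,y}$ are finite by (E1), and
$\sum_y\eta_y\Lambda_{x,y}\ge\minL(\eta)$ by (E2). For each $x$, (F1) gives
affine minorants $a_{x,y}$ with $\sum_y\eta_ya_{x,y}\equiv\minL(\eta)$. The
matrices $A_y(x,\theta):=a_{x,y}(u_\theta)$ have rank at most $N+1$ and satisfy
\begin{equation}\label{eq:matrices}
 A_y\le\lambda_y(\bar b),\qquad\sum_y\eta_yA_y=\minL(\eta),\qquad
 |A_y|\le M/\eta_y.
\end{equation}
The functions $f_y(b):=\EE[A_y\mid b]$ inherit these three relations.

For $S\subseteq\{1,\dots,m\}$ we have
\[
 \chi_S(b)=\sum_J\chi_J(x)\cdot\chi_S(\sigma)\,\mathbf 1[\{i_j:j\in S\}=J],
\]
where $J$ ranges over the choices of one coordinate from each block in $S$. The
first factors are orthonormal functions of $x$. The second are orthogonal
functions of $\theta$ of norm $n^{-|S|/2}$. As a kernel in $(x,\theta)$,
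therefore, $\chi_S(b)$ has operator norm $n^{-|S|/2}$. The kernel $A_y$ has
trace norm at most $\sqrt{N+1}\,M/\eta_y$. Hence
\[
 |\hat f_y(S)|=|\EE[A_y\chi_S(b)]|\le\frac{M}{\eta_y}\sqrt{\frac{N+1}{n^{|S|}}},
\]
which tends to zero when $|S|\ge k$. Along a subsequence the $f_y$ thus
converge to functions of degree at most $k-1$ satisfying \eqref{eq:matrices}.
Averaging over permutations of $b$ turns these into univariate polynomials in
$\bar b$ of degree at most $k-1$ \cite{MP}. They satisfy \eqref{eq:cert}, and
are bounded by $M/\eta_y$, on the grid of spacing $2/m$ in $I$. By
interpolation at $k$ well separated grid points their coefficients stay bounded
as $m\to\infty$. Any limit point is the required certificate.
\end{proof}

The proof is unchanged if we allow an additive slack $\epsilon$ in (E2) and
replace $\minL$ by $\minL-\epsilon$. So any slack that can be achieved in
dimension $o(d^{k+1})$ is already achieved by the surrogate built from the
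$F_y$. In this sense it is the best convex surrogate of its size.

\subsection{Finite Degree Implies Tractability}

\begin{theorem}\label{thm:algorithm}
A loss of finite degree is tractable and SQ-tractable.
\end{theorem}

\begin{proof}
We replace the $F_y$ by Lipschitz functions that are easy to compute. Let
$k:=\deg\lambda$ and $0<\epsilon<1$. By \eqref{eq:certbounds} there is a
$G=O(1/\epsilon)$ bounding the coefficients of every certificate of degree $k$
at every $\eta$ with $\min_y\eta_y\ge\epsilon/|\Ycal|$. Fix a grid in $I$ of
spacing at most $\epsilon^2$. Let $\mathcal C_y$ be the polytope of vectors
$c\in[-G,G]^{k+1}$ with $\sum_{j=0}^kc_jv^j\le\lambda_y(v)$ on the grid, and put
\[
 H_y(z):=\max_{c\in\mathcal C_y}\Big(c_0+\sum_{j=1}^kc_jz_j\Big),\qquad
 \tilde H_y:=(1-\epsilon)H_y+\frac{\epsilon}{|\Ycal|}\sum_{y'}H_{y'}.
\]
These functions are convex and $O(G)$-Lipschitz, and their values and
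subgradients are given by linear programs. The polynomials in $\mathcal C_y$
are $O(G)$-Lipschitz on $I$, so
$\tilde H_y(v,\dots,v^k)\le\lambda_y(v)+O(\epsilon)$ for all $v\in I$.

Given $\eta\in\Pcal$, let $\eta'_y:=(1-\epsilon)\eta_y+\epsilon/|\Ycal|$. The
certificate at $\eta'$ shows that for every $z$
\[
 \sum_y\eta_y\tilde H_y(z)=\sum_y\eta'_yH_y(z)\ge\minL(\eta')
 \ge\minL(\eta)-M\epsilon.
\]
By (F2) and rounding, some distribution on the grid has expected loss at most
$\tilde H_y(z)+O(\epsilon)$ for all $y$. A linear program finds one.

It remains to minimise $\EE\tilde H_{\Ysf}(z(u,\Xsf))$ to within $\epsilon$
over the box $|u_\alpha|\le B^k$. The dimension, diameter and Lipschitz
constant of this convex problem are polynomial in $d$, $B$ and $1/\epsilon$.
Subgradient descent solves it, from examples or from statistical queries
\cite{FGV}. The resulting hypothesis has risk at most
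$\minLL_B(\PP)+O(\epsilon)$.
\end{proof}

\subsection{Constructing Certificates}

The following lemma supplies our certificates. What matters is that $k$ does
not depend on the points $z_j$.

\begin{lemma}\label{lem:minorant}
Let $f\in C^\infty(I)$, $J\ge1$ and $\delta>0$. There is a $k$ such that, for
all $z_1,\dots,z_J\in I$, some polynomial $p$ of degree at most $k$ satisfies
\[
 0\le f-p\le\delta\pi\ \text{ on }I,\qquad\text{where }
 \pi(v):=\prod_{j=1}^J(v-z_j)^2.
\]
\end{lemma}

\begin{proof}
By Weierstrass' theorem there is a polynomial $Q$ with
$|f^{(2J)}-Q^{(2J)}|\le\delta/2$ on $I$. Let $H$ be the Hermite interpolant of
$f-Q$ at the zeros of $\pi$, counted with multiplicity. The interpolation error
formula gives $|f-Q-H|\le\delta\pi/2$. Take $p:=Q+H-\delta\pi/2$, which has
degree at most $\max(\deg Q,2J)$.
\end{proof}

\section{Losses that Hide Parities}
\label{sec:parities}

In this section $b=(b_0,b_1,\dots,b_m)$ is uniform on $\cube{m+1}$ and
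$\chi:=b_1\cdots b_m$.

\begin{definition}\label{def:hide}
A loss \emph{hides parities} if there are $\eta\in\Pcal$ and
$s\in(-1,1)^{\Ycal}$ with the following property. For every $C$ there are an
$m$ and a function $T\colon\cube{m+1}\to I$ of degree at most $m/C$ such that
\begin{equation}\label{eq:hide}
 \sum_y\eta_y\,\EE\big[(1+s_y\chi)\lambda_y(T)\big]<\minL(\eta).
\end{equation}
\end{definition}

In words, the label affects only the parity of the bits, yet a prediction of
low degree beats every constant. With $g:=\sum_y\eta_ys_y\lambda_y$, the left
side of \eqref{eq:hide} is $\minL(\eta)+\EE\Delta L(\eta,T)+\EE[\chi g(T)]$.
Since we may negate $b_1$ in $T$, it is enough to verify
\begin{equation}\label{eq:hide2}
 |\EE[\chi g(T)]|>\EE\Delta L(\eta,T).
\end{equation}
A loss that hides parities has infinite degree. Indeed, if $k\deg T<m$, then
$p_y(T)$ is orthogonal to $\chi$ for a certificate of degree $k$, and
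substituting $p_y$ for $\lambda_y$ contradicts \eqref{eq:hide}.

The \emph{sparse parity assumption} states that for every noise rate
$\tau\in(0,\frac12)$ there is a $c>0$ such that, for all large $m$, no
algorithm running in time $O(n^{cm})$ solves the following problem with
probability $2/3$. Given pairs $(x,z)$ with $x$ uniform on $\cube{n}$, decide
whether $z$ is an independent uniform sign, or is $\chi_S(x)$ flipped with
probability $\tau$ for an unknown set $S$ of size $m$. The known algorithms
take time $n^{\Theta(m)}$; see \cite{Val}.

\begin{theorem}\label{thm:hard}
Suppose $\lambda$ hides parities. Then
\begin{enumerate}
\item $\lambda$ is not SQ-tractable;
\item under the sparse parity assumption, $\lambda$ is not tractable;
\item $\lambda$ has no consistent convex surrogates of dimension polynomial in
$d$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 follow the pattern of \cite{BFJ,KK,Dan}. Part 3 adapts the
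subgradient argument of Ramaswamy and Agarwal \cite{RA}.

\begin{proof}
Suppose there is a learner or a surrogate whose resources are bounded by a
polynomial of degree $a$. Choose $m$ and $T$ as in Definition~\ref{def:hide},
with $m/D$ sufficiently large in terms of $a$, $\eta$ and $s$, where
$D:=\deg T\ge1$. Let $2\epsilon$ be the gap in \eqref{eq:hide}. These
quantities remain fixed while $n\to\infty$.

Under $\PP_0$ let $x=(x_0,\dots,x_n)$ be uniform on the cube and let
$y\sim\eta$ be independent of it. For an $m$-subset $S$ of $\{1,\dots,n\}$, let
$\PP_S$ have density $1+s_y\chi_S(x)$ with respect to $\PP_0$. The features are
the $d=O(n^D)$ monomials in $x$ of degree at most $D$. Then
$T_S(x):=T(x_0,x_S)$ is a linear predictor whose norm $B$ does not depend on
$n$, and its risk under $\PP_S$ is $\minL(\eta)-2\epsilon$. Under $\PP_0$ every
hypothesis has risk at least $\minL(\eta)$.

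1. The expectations of a query $Q$ under $\PP_S$ and $\PP_0$ differ by
$\hat f(S)$, where $f:=\sum_y\eta_ys_yQ(\cdot,y)$ and $|f|\le1$. By Parseval's
identity they differ by more than $t$ for at most $t^{-2}$ sets $S$. Fix the
learner's random choices, answer as under $\PP_0$, and treat the risk of its
output as one more query. For all but $O(n^{3aD})=o(\binom nm)$ sets $S$, the
answers are valid for $\PP_S$ and the output has risk at least
$\minL(\eta)-\epsilon/2$. Averaging over the random choices gives an $S$ on
which the expected excess risk exceeds $\epsilon$.

2. Choose $\tau$ with $\max_y|s_y|\le1-2\tau$. To make an example, draw
$y\sim\eta$ and a sign $z'$ of mean $s_y/(1-2\tau)$, wait for a pair $(x,z)$
with $z=z'$, and add a uniform bit $x_0$. The result has distribution $\PP_0$
or $\PP_S$ in the two cases of the parity problem. The loss of the learner's
output on a fresh example has mean at least $\minL(\eta)$ in the first case and
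at most $\minL(\eta)-\epsilon$ in the second. A constant number of independent
runs tells the cases apart in time $O(n^{(a+1)D})$, contrary to the assumption.

3. Let the surrogate have dimension $N=O(n^{aD})$, and let $u_0$ minimise its
risk under $\PP_0$. Let $U$ be the set where that risk is finite. By (F1) there
are affine minorants $a_{x,y}$ of the $\Lambda_{x,y}$ on $U$ whose
$\PP_0$-average is identically the minimum. They touch the $\Lambda_{x,y}$ at
$u_0$. Let $V$ be the space of functions of $x$ spanned by the constant $1$, by
$\sum_y\eta_ys_y\EE\lambda_y(h_{u_0}(x))$, and by the coordinates of
$\sum_y\eta_ys_y\nabla a_{x,y}$. Its dimension is $r\le N+2$.

Suppose $|\xi|\le1$ and $\xi$ is orthogonal to $V$. The experiment with density
$1+s_y\xi(x)$ has the same support as $\PP_0$, and under it the average of the
$a_{x,y}$ is still constant. So $u_0$ is still a minimiser, and the risk of
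$h_{u_0}$ is still at least $\minL(\eta)$. The risk of $T_S$ is
$\minL(\eta)+\EE\Delta L(\eta,T)+\EE[\xi g(T_S)]$. By duality we can choose
$\xi$ so that the last term is minus the $L_1$ distance from $g(T_S)$ to $V$.
Consistency therefore fails if this distance exceeds $\EE\Delta L(\eta,T)$ for
some $S$.

Take an Auerbach basis $e_1,\dots,e_r$ of $V\subset L_1$. This means that
$\|e_i\|_1=1$ and that the coefficients of each $f\in V$ are at most $\|f\|_1$
in absolute value. Given $\delta>0$, let $E:=\{x:\sum_i|e_i(x)|\le r/\delta\}$,
a set of measure at least $1-\delta$. The point $f\in V$ nearest to $g(T_S)$
has $\|f\|_1\le2M$. Testing against $\chi_S\mathbf 1_E$ gives
\[
 \|g(T_S)-f\|_1\ \ge\ |\EE[\chi g(T)]|-M\delta
 -2M\sum_i\big|\widehat{e_i\mathbf 1_E}(S)\big|.
\]
As $\|e_i\mathbf 1_E\|_2^2\le r/\delta$, the last sum has average at most
$\big(r^3/(\delta\binom nm)\big)^{1/2}=o(1)$ over $S$. Inequality
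\eqref{eq:hide} implies \eqref{eq:hide2}, so a small $\delta$ and a large $n$
complete the proof.
\end{proof}

\section{Characterising Tractable Losses}
\label{sec:characterisation}

We consider three families. A loss is \emph{analytic} if its partial losses are
real analytic on a neighbourhood of $I$, and \emph{piecewise affine} if each of
them has finitely many affine pieces. \emph{Smooth proper composite} losses are
defined in \S\ref{sec:proper}.

\begin{theorem}\label{thm:main}
For a smooth proper composite, analytic or piecewise affine loss $\lambda$ the
following are equivalent:
\begin{enumerate}
\item $\lambda$ has finite degree;
\item $\lambda$ has exact convex surrogates of dimension polynomial in $d$;
\item $\lambda$ has consistent convex surrogates of dimension polynomial in $d$;
\item $\lambda$ is SQ-tractable.
\end{enumerate}
They imply that $\lambda$ is tractable, and under the sparse parity assumption
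they are equivalent to it.
\end{theorem}

By Theorems~\ref{thm:dimension}, \ref{thm:algorithm} and~\ref{thm:hard}, it
suffices to show that each such loss either has finite degree or hides
parities. This is done in Theorems~\ref{thm:proper}, \ref{thm:analytic}
and~\ref{thm:affine}.

\subsection{Proper Composite Losses}
\label{sec:proper}

Let $\Ycal=\{-1,1\}$ and identify $\eta$ with the probability of the label $1$.
A proper loss $\ell$ with weight function $w\ge0$ satisfies
$\ell_1'(c)=-(1-c)w(c)$ and $\ell_{-1}'(c)=cw(c)$ \cite{BSS,RW}. A \emph{smooth
proper composite loss} is $\lambda_y=\ell_y\circ q$, where the inverse link
$q=\psi^{-1}\colon I\to(0,1)$ is increasing, and $w$ and $q$ are $C^\infty$. Put
\[
 r(v):=w(q(v))\,q'(v).
\]
This is the intrinsic weight $\rho=w/\psi'$ of \cite{RW}, evaluated at $q(v)$.
We have
\begin{equation}\label{eq:derivs}
 (\lambda_{-1}-\lambda_1)'=r,\qquad
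 \frac{\partial}{\partial v}L(\eta,v)=(q(v)-\eta)\,r(v).
\end{equation}

\begin{theorem}\label{thm:proper}
Let $\lambda$ be a smooth proper composite loss. If $r\equiv0$ then
$\deg\lambda=0$. Otherwise:
\begin{enumerate}
\item $\deg\lambda=1$ if and only if $\lambda$ is convex;
\item if $r$ has no zero of infinite order in $I$, then $\deg\lambda<\infty$;
\item if $r$ has a zero of infinite order in $I$, then $\lambda$ hides parities.
\end{enumerate}
\end{theorem}

\begin{proof}
If $r\equiv0$ the partial losses are constant. Assume $r\not\equiv0$.

1. Convexity gives degree at most one. Conversely, $\Delta L(q(v),v)=0$ for
every $v$, so by \eqref{eq:certbounds} the certificate at $q(v)$ touches both
partial losses at $v$. Certificates of degree one thus provide a supporting
line at every point. Certificates of degree zero would make the partial losses
constant.

2. The function $r\ge0$ has finitely many zeros, each of finite order. Hence
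there are $c>0$ and $J\ge1$ such that $\int_{I'}r\ge c|I'|^J$ for every interval
$I'\subseteq I$. Since $w\circ q$ is bounded, after decreasing $c$ the same
holds for $q'$. Let $v_\eta$ minimise $|q(v)-\eta|$ over $I$. By
\eqref{eq:derivs} it minimises $L(\eta,\cdot)$. For $v>v_\eta$, with midpoint
$v':=(v+v_\eta)/2$,
\[
 \Delta L(\eta,v)=\int_{v_\eta}^v(q-\eta)\,r\ \ge\
 \big(q(v')-q(v_\eta)\big)\int_{v'}^vr\ \ge\ c^24^{-J}(v-v_\eta)^{2J}.
\]
The case $v<v_\eta$ is symmetric. Apply Lemma~\ref{lem:minorant} to both
partial losses with $\delta=c^24^{-J}$ and all $z_j=v_\eta$. This gives
certificates whose degree does not depend on $\eta$.

3. There is a zero $v_0$ of infinite order in the closure of $\{r>0\}$. (If the
given zero lies outside that closure, the nearest point of the closure will
do.) On at least one side of $v_0$, say the right, we then have
\[
 G(t):=\int_{v_0}^{v_0+t}r>0\quad\text{for all small }t>0;
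\]
the argument on the left is symmetric. Fix $m\ge2$. The ratio $G(t-t/m)/G(t)$
tends to zero along some sequence $t\to0$. For otherwise iteration would bound
$G$ below by a power of $t$ along a geometric sequence, whereas $G$ vanishes to
infinite order.

Take $\eta:=q(v_0)$, $s_{-1}:=\eta$ and $s_1:=\eta-1$, so that
$g'=\eta(1-\eta)r$. Let $T:=v_0+\frac tm\#\{j\ge1:b_j=1\}$, which has degree
one. Separating the point $b_1=\dots=b_m=1$ from the others gives
\[
 |\EE[\chi g(T)]|\ge\eta(1-\eta)\big(2^{-m}G(t)-G(t-t/m)\big),
\]
while $\Delta L(\eta,T)\le(q(v_0+t)-\eta)G(t)=o(G(t))$. So \eqref{eq:hide2}
holds for small $t$ in the sequence.
\end{proof}

Reid and Williamson showed that, for positive $w$ and $\psi'$, convexity is
equivalent to
\[
 -\frac1c\le\frac{\rho'(c)}{\rho(c)}\le\frac1{1-c}
\]
throughout the range of $q$. Theorem~\ref{thm:proper} identifies this as the
first level of a hierarchy. Every smooth positive weight function is tractable
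with the logistic link, however sharply it is peaked, and so is every such
weight with any smooth link having $q'>0$. On the other hand, a non-constant
loss whose weight vanishes on a subinterval of the range of $q$ hides parities.
Their result that convex proper losses are strictly proper thus has a
computational counterpart.

The hierarchy does not collapse. Take square loss with $q(v)=\frac12+v^j/4$ for
odd $j$. The functions $\minL(\eta)+\lambda_y-L(\eta,\cdot)$ form a certificate
of degree $j$. At $\eta=\frac12$, \eqref{eq:certbounds} forces
$p_1=\lambda_1+O(v^{2j})$. The degree is therefore exactly $j$.

\subsection{Analytic Losses and Robustness}

Call $\eta\in\Pcal$ \emph{neutral} if $L(\eta,\cdot)$ is constant. This is a
robustness property. If each label is replaced, with a fixed probability less
than one, by an independent draw from a neutral $\eta$, then all risks change
by the same increasing affine map and the ranking of hypotheses is unaffected.

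\begin{theorem}\label{thm:analytic}
Let $\lambda$ be analytic and let $\Ycal_0$ be the set of labels whose partial
loss is not a polynomial. If some neutral $\eta$ gives positive probability to
$\Ycal_0$, then $\lambda$ hides parities. Otherwise $\deg\lambda<\infty$.
\end{theorem}

\begin{proof}
Suppose $\eta$ is neutral and $\eta_{y_0}>0$ for some $y_0\in\Ycal_0$. Take
$s_{y_0}:=\frac12$ and all other $s_y:=0$. Then $g$ is analytic and not a
polynomial, so $g^{(m)}(0)\ne0$ for infinitely many $m$. For such $m$ and
$T:=t\sum_{j=1}^mb_j$, Taylor's theorem gives
$\EE[\chi g(T)]=g^{(m)}(0)t^m+O(t^{m+1})$. Since $\Delta L(\eta,\cdot)\equiv0$,
inequality \eqref{eq:hide2} holds for small $t>0$.

Now suppose there is no such $\eta$. Put $\omega(\eta):=\max_v\Delta L(\eta,v)$.
This is a norm of the class of $L(\eta,\cdot)$ modulo constants, and that class
depends linearly on $\eta$. We claim that
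\begin{equation}\label{eq:hoffman}
 \eta(\Ycal_0)\le C\omega(\eta)\quad\text{for all }\eta\in\Pcal.
\end{equation}
If no $\eta$ is neutral this follows from compactness. Otherwise the neutral
distributions form a polytope on which $\eta(\Ycal_0)=0$. Hoffman's bound
\cite{Hoff} says that the distance to a non-empty polyhedron is at most a
constant times the violation of its defining constraints, and this gives
\eqref{eq:hoffman}.

Let $\mathcal S$ be the unit sphere, for the supremum norm on $I$, in the span
of the $\lambda_y$ and the constants. It is compact, and its members are
holomorphic on a fixed complex neighbourhood of $I$. We next show that there
are $c>0$ and $J$ such that each $R\in\mathcal S$ satisfies
\begin{equation}\label{eq:zeros}
 |R(v)|\ge c\prod_{j=1}^J(v-z_j)^2\ \text{ on }I,\quad\text{for some }
 z_1,\dots,z_J\in I.
\end{equation}
Given $R_0\in\mathcal S$, choose a rectangle around $I$ in that neighbourhood
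on whose boundary $R_0$ does not vanish. All $R$ close to $R_0$ are bounded
away from zero on the boundary and, by Rouch\'e's theorem, have the same number
of zeros $\zeta_j$ inside. The minimum modulus principle, applied to
$R(v)/\prod_j(v-\zeta_j)$, gives $|R(v)|\ge c\prod_j|v-\zeta_j|$ with $c$
uniform near $R_0$. If $z_j$ is the point of $I$ nearest to $\zeta_j$, then
$|v-\zeta_j|\ge|v-z_j|\ge(v-z_j)^2/2$ on $I$. Finitely many such neighbourhoods
cover $\mathcal S$, and extra factors can be inserted because $(v-z)^2\le4$.
This proves \eqref{eq:zeros}.

If $\eta$ is neutral, the $\lambda_y$ with $\eta_y>0$ are themselves a
certificate. Otherwise apply \eqref{eq:zeros} to
$\Delta L(\eta,\cdot)/\omega(\eta)$ and use \eqref{eq:hoffman} to obtain
$\Delta L(\eta,\cdot)\ge(c/C)\,\eta(\Ycal_0)\,\pi$. For $y\notin\Ycal_0$ take
$p_y:=\lambda_y$. For $y\in\Ycal_0$ take $p_y$ from Lemma~\ref{lem:minorant}
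with $\delta=c/C$. Then
\[
 \sum_y\eta_yp_y\ \ge\ L(\eta,\cdot)-\delta\,\eta(\Ycal_0)\,\pi\ \ge\ \minL(\eta),
\]
and the degrees do not depend on $\eta$.
\end{proof}

\begin{corollary}\label{cor:margin}
Let $\lambda_y(v)=\phi(yv)$, $y=\pm1$, with $\phi$ analytic and not a
polynomial. If $\phi(v)+\phi(-v)$ is constant then $\lambda$ hides parities.
Otherwise $\lambda$ is tractable.
\end{corollary}

\begin{proof}
The even part of $L(\eta,\cdot)$ is $(\phi(v)+\phi(-v))/2$, and the odd part
vanishes at $\eta=\frac12$. So a neutral $\eta$ exists exactly when
$\phi(v)+\phi(-v)$ is constant.
\end{proof}

This symmetry is the standard condition for tolerance to label noise
\cite{GMS,RMW}. The linear ``unhinged'' loss of \cite{RMW} is one of the
polynomial exceptions. Reid and Williamson pointed out that a non-convex loss
need not be robust. For analytic losses it is robustness that causes the
computational difficulty. The sigmoid loss $(1+e^v)^{-1}$ hides parities,
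whereas $(1+e^v)^{-a}$ is tractable for every other $a>0$, including the Savage
loss \cite{MV}, where $a=2$. The same holds after any rescaling of $v$.

Theorem~\ref{thm:analytic} also applies to regression losses $\phi(v-y)$ with
finitely many labels, such as the Cauchy loss $\phi(u)=\log(1+u^2)$ and the
Welsch loss $\phi(u)=1-e^{-u^2}$. A conditional risk that is constant on $I$
would be constant on $\RR$, and its behaviour at infinity rules this out. Both
losses are therefore tractable.

The functions $T$ used so far are affine, with coefficients of $\ell_1$ norm at
most one. The lower bounds for these two families thus hold already for $B=1$.

\subsection{Piecewise Affine Losses}

For piecewise affine losses we use functions $T$ of higher degree. One of them
comes from the following lemma, which is proved in Appendix~\ref{app:even}.

\begin{lemma}\label{lem:even}
For every $\gamma>0$ there are an $m$ and a function $R\colon\cube{m}\to\RR$ of
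degree at most $\gamma m$ with $\EE|R|=1$ and $\EE[\chi|R|]\ge1-\gamma$.
\end{lemma}

Write $Z_\eta:=\{v\in I:\Delta L(\eta,v)=0\}$.

\begin{theorem}\label{thm:affine}
A piecewise affine loss has finite degree if the following two conditions hold
for every $\eta\in\Pcal$, with $y$ ranging over the labels with $\eta_y>0$.
Otherwise it hides parities.
\begin{itemize}
\item[\rm(A1)] Each $\lambda_y$ is convex near each point of
$Z_\eta\cap(-1,1)$.
\item[\rm(A2)] If the $\lambda_y$ agree with affine functions $a_y$ on an
interval $I'\subseteq Z_\eta$ of positive length, then $a_y\le\lambda_y$ on all
of $I$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose both conditions hold. The function $\minL$ is a minimum of finitely
many linear functions, so $\Pcal$ is a finite union of polytopes on each of
which $\minL$ is linear. If $\eta=\sum_it_i\eta^i$ is a convex combination of
the vertices of one of them, certificates $p^i$ at the vertices give the
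certificate $p_y:=\sum_it_i\eta^i_yp^i_y/\eta_y$ at $\eta$. It is therefore
enough to find, for each $\eta$, a certificate of some degree.

If $Z_\eta$ contains an interval of positive length, (A2) provides one.
Otherwise $Z_\eta$ is finite; put $\pi(v):=\prod_{z\in Z_\eta}(v-z)^2$. Near
each point $z\in I$ we find smooth functions $f_y$ and a constant $c>0$ with
\begin{equation}\label{eq:local}
 f_y\le\lambda_y,\qquad\sum_y\eta_yf_y\ge\minL(\eta)+c\pi.
\end{equation}
If $z\notin Z_\eta$, take the constants $\lambda_y(z)-\Delta L(\eta,z)/2$. If
$z\in Z_\eta$ is an endpoint of $I$, take $f_y:=\lambda_y$. If $z\in Z_\eta$ is
interior, let $\alpha_y$ and $\beta_y$ be the left and right slopes of
$\lambda_y$ at $z$. Then $\alpha_y\le\beta_y$ by (A1), and
$\sum_y\eta_y\alpha_y<0<\sum_y\eta_y\beta_y$ because $z$ is an isolated
minimiser. Choose $t\in(0,1)$ so that the slopes
$\sigma_y:=(1-t)\alpha_y+t\beta_y$ satisfy $\sum_y\eta_y\sigma_y=0$, and take
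\[
 f_y(v):=\lambda_y(z)+\sigma_y(v-z)+\mathbf 1[\alpha_y<\beta_y]\,(v-z)^2.
\]
The inequalities \eqref{eq:local} are preserved by convex combinations, so a
finite smooth partition of unity gives smooth $f_y$ satisfying them on all of
$I$. Applying Lemma~\ref{lem:minorant} to the $f_y$ with $\delta=c$ yields a
certificate.

Now suppose one of the conditions fails at $\eta$ for a label $y_1$. Put
$s_{y_1}:=1-\tau$ and $s_y:=\tau-1$ for $y\ne y_1$, where $\tau>0$ will be a
small constant that does not depend on $m$.

If (A2) fails, then $\lambda_{y_1}(v_1)<a_{y_1}(v_1)$ for some $v_1\in I$. Let
$v_0$ be the midpoint of $I'$. A rescaled Chebyshev polynomial gives a function
$R$ of degree $O(\sqrt m)$ that equals $1$ when $b_1=\dots=b_m=1$ and satisfies
$|R|\le|I'|/4$ elsewhere on the cube \cite{NS}. Then $T:=v_0+(v_1-v_0)R$ equals
$v_1$ at that point and lies in $I'$ elsewhere. For large $m$ the function $T$
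is orthogonal to $\chi$. Since $\sum_y\eta_ya_y\equiv\minL(\eta)$, the left side
of \eqref{eq:hide} is
\[
 \minL(\eta)+2^{-m}\sum_y\eta_y(1+s_y)\big(\lambda_y(v_1)-a_y(v_1)\big).
\]
The sum is negative for small $\tau$.

If (A1) fails at $z$, let $\kappa_y$ be half the jump in the slope of
$\lambda_y$ at $z$, so that $\kappa_{y_1}<0$. Take $R$ from
Lemma~\ref{lem:even} with $\gamma\le\tau$ as small as desired, and let
$T:=z+tb_0R$. Its degree is at most $2\gamma m$, as $R$ is not constant. For
small $t>0$ its values lie in the affine pieces adjacent to $z$, and the
average of $\lambda_y(T)$ over $b_0$ is $\lambda_y(z)+t\kappa_y|R|$. The left
side of \eqref{eq:hide} is then
\[
 \minL(\eta)+t\sum_y\eta_y\kappa_y\big(1+s_y\EE[\chi|R|]\big).
\]
The bracket is at least $1$ for $y=y_1$ and lies in $[0,2\tau]$ for the other
labels. Again the sum is negative for small $\tau$.
\end{proof}

For example, consider the truncated hinge loss
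$\phi(v)=\min(c,\max(0,1-3v))$ with $2<c<4$. The truncation does not change the
conditional Bayes risk. Nevertheless (A2) fails at $\eta=\frac12$, so the loss
hides parities.

\section{Conclusions}
\label{sec:conclusions}

Convex losses occupy the first level of a hierarchy indexed by the degree. For
every loss the degree determines the size of the smallest exact convex
surrogate. For smooth proper composite, analytic and piecewise affine losses,
its finiteness also determines whether efficient learning is possible at all.
One consequence is that a smooth positive weight function can be tailored to an
application, and a link chosen separately, without giving up polynomial time.
The exponent depends on the loss and on the range of the predictions, and it
may be large. We have not shown that the degree is the best exponent for
running time.

We have treated only scalar predictions, and we do not know whether
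Theorem~\ref{thm:main} holds for every Lipschitz loss. A simple open case is
square loss with the inverse link $q=\frac12+e$, where $e(v):=(v+v|v|)/5$. By
\eqref{eq:certbounds}, a certificate at $\eta=\frac12$ would give a polynomial
within $e^2\sim v^2/25$ of $e$. This is impossible, because the coefficient of
$v^2$ in $e$ jumps by $2/5$ at the origin. The loss therefore has no exact
surrogates of polynomial dimension, but our constructions do not show that it
hides parities.

\appendix
\section{A Low Degree Polynomial Concentrated on the Even Points}
\label{app:even}

Here we prove Lemma~\ref{lem:even}. The choice of norm is essential, since
$\EE[\chi R^2]=0$ whenever $\deg R<m/2$. A related difference between $L_2$ and
$L_p$, $p<2$, is the recent failure of heat smoothing on the cube \cite{Heat}.
We shall write parity as a product of two Boolean functions, each of which is
close in $L_1$ to a function of low degree.

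Call a pair $(a,b)$ \emph{attainable} if, for every $\epsilon>0$, there are an
$m$, a function $\zeta\colon\cube{m}\to\{-1,1\}$ with $\EE\zeta=0$, and
functions $P,Q$ on $\cube{m}$ such that
\[
 \deg P\le am,\qquad\deg Q\le bm,\qquad
 \|\zeta-P\|_1\le\epsilon,\qquad\|\zeta\chi-Q\|_1\le\epsilon.
\]
Here $\chi$ is the parity of all $m$ bits.

\begin{lemma}\label{lem:compose}
If $(a,b)$ and $(a',b')$ are attainable then so is $(aa',b+b')$.
\end{lemma}

\begin{proof}
Choose $\zeta',P',Q'$ on $t$ bits for $(a',b')$ with error $\epsilon$. Then
choose $\zeta,P,Q$ on $m$ bits for $(a,b)$ with error $\delta$. Take $t$
disjoint blocks of $m$ bits, and let $\zeta_j,P_j,Q_j,\chi_j$ denote the
corresponding functions of block $j$. The $\zeta_j$ are independent uniform
signs. Hence $Z:=\zeta'(\zeta_1,\dots,\zeta_t)$ has mean zero and is within
$\epsilon$ of
\[
 \sum_S\widehat{P'}(S)\prod_{j\in S}\zeta_j.
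\]
Likewise $Z\prod_j\chi_j=\big(Z\prod_j\zeta_j\big)\prod_j\zeta_j\chi_j$ is
within $\epsilon$ of
\[
 Q'(\zeta_1,\dots,\zeta_t)\prod_j\zeta_j\chi_j
 =\sum_S\widehat{Q'}(S)\prod_{j\in S}\chi_j\prod_{j\notin S}\zeta_j\chi_j.
\]
Replace $\zeta_j$ by $P_j$ in the first sum, and $\zeta_j\chi_j$ by $Q_j$ in the
second. By independence each product changes by at most $(1+\delta)^t-1$ in
$L_1$, so the added errors are below $\epsilon$ when $\delta$ is small. The
resulting degrees are at most $aa'tm$ and $(b'+b)tm$.
\end{proof}

\begin{lemma}\label{lem:base}
There are attainable pairs $(1-\alpha,\beta)$ with $0<\alpha<1$ and
$\beta/\alpha$ arbitrarily small.
\end{lemma}

\begin{proof}
Let $w$ be a large integer, $k:=2^{w+1}$, $n:=kw$ and
$D:=\lfloor\sqrt k/30\rfloor$. Divide $n$ bits into $k$ groups of $w$. Let $K$
be the number of groups whose bits all equal $1$, and put $f:=(-1)^K$. Then
$\EE K=2$ and $0\le\EE f=(1-2^{1-w})^k\le e^{-4}$.

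Let $|h|\le1$ have degree at most $D$. Each monomial of $h$ meets at most $D$
groups, so by symmetrisation $\EE[h\mid K]=H(K)$ for a polynomial $H$ of degree
at most $D$, with $|H|\le1$ on $\{0,\dots,k\}$. Let $A:=\max_{[0,k]}|H'|$.
Markov's inequality for polynomials gives $A\le(2D^2/k)(1+A/2)$, and so
$A\le4D^2/k$. Therefore
\[
 |\EE[hf]|\le|H(0)|\,\EE f+A\,\EE K\le e^{-4}+8D^2/k<0.03.
\]
By duality $f=u+e$, where $\|e\|_1\le0.03$ and all monomials of $u$ have degree
greater than $D$.

Let $F$ be the product of $t$ copies of $f$ on disjoint sets of bits, and expand
it as $\prod_{i}(u_i+e_i)$. The terms with fewer than $t/2$ factors $u_i$ have
total norm at most $2^t(1.03\cdot0.03)^{t/2}$, which tends to zero. In the other
terms every monomial has degree at least $tD/2$.

On the other hand, flipping a given bit changes $f$ with probability $2^{1-w}$.
Thus $\sum_S|S|\hat f(S)^2=n2^{1-w}=4w$. Under the distribution $\hat F(S)^2$,
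the size $|S|$ is a sum of $t$ independent variables of mean $4w$. By the law of
large numbers, the $L_2$ distance, and hence the $L_1$ distance, from $F$ to its
part of degree at most $5wt$ tends to zero.

Add one unused bit, so that $m:=tn+1\le2tn$, and put $\zeta:=F\chi$. Then
$\EE\zeta=0$ and $\zeta\chi=F$. Multiplication by $\chi$ sends monomials of
degree $j$ to monomials of degree $m-j$. So $(1-\alpha,\beta)$ is attainable
with $\alpha:=D/(4n)$ and $\beta:=5w/n$. Finally $\beta/\alpha=20w/D\to0$ as
$w\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:even}]
We may assume $\gamma<1$. Take $(1-\alpha,\beta)$ from Lemma~\ref{lem:base} and
let $j:=\lceil\alpha^{-1}\log(1/\gamma)\rceil$. By Lemma~\ref{lem:compose},
$((1-\alpha)^j,j\beta)$ is attainable. The first entry is at most $\gamma$, and
so is the second if $\beta/\alpha$ is small enough. The corresponding $P+Q$ has
degree at most $\gamma m$ and is within $2\epsilon$ of $\zeta(1+\chi)$. Hence
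$|P+Q|$ is within $2\epsilon$ of $1+\chi$, and both $\EE|P+Q|$ and
$\EE[\chi|P+Q|]$ are within $2\epsilon$ of $1$. Take $\epsilon$ small and
$R:=(P+Q)/\|P+Q\|_1$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AHW} P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local
minima for single neurons. \emph{NIPS}, 1995.
\bibitem{BLSS} S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing
the misclassification error rate using a surrogate convex loss. \emph{ICML},
2012.
\bibitem{BS} A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the
zero-one loss: time-accuracy tradeoffs. \emph{NIPS}, 2012.
\bibitem{BFJ} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and
S. Rudich. Weakly learning DNF and characterizing statistical query learning
using Fourier analysis. \emph{STOC}, 1994.
\bibitem{BSS} A. Buja, W. Stuetzle and Y. Shen. Loss functions for binary class
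probability estimation and classification: structure and applications.
Technical report, University of Pennsylvania, 2005.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer.
Approximate constraint satisfaction requires large LP relaxations. \emph{FOCS},
2013.
\bibitem{Heat} A counterexample to Mendel--Naor heat smoothing for $1<p<2$.
arXiv:2612.36345, 2026.
\bibitem{Dan} A. Daniely. Complexity theoretic limitations on learning
halfspaces. \emph{STOC}, 2016.
\bibitem{DLS} A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of
learning halfspaces using generalized linear methods. \emph{COLT}, 2014.
\bibitem{DKMR} I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren. Hardness
of learning a single neuron with adversarial label noise. \emph{AISTATS}, 2022.
\bibitem{FGV} V. Feldman, C. Guzm\'an and S. Vempala. Statistical query
algorithms for mean vector estimation and stochastic convex optimization.
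\emph{SODA}, 2017.
\bibitem{GMS} A. Ghosh, N. Manwani and P. S. Sastry. Making risk minimization
tolerant to label noise. \emph{Neurocomputing}, 160, 2015.
\bibitem{GGKS} A. Gollakota, P. Gopalan, A. R. Klivans and K. Stavropoulos.
Agnostically learning single-index models using omnipredictors.
\emph{NeurIPS}, 2023.
\bibitem{GPT} P. Gopalan, M. Prabhakaran and P. Tankala. Universal hardness
from masking channels. arXiv:2611.05296, 2026.
\bibitem{Hoff} A. J. Hoffman. On approximate solutions of systems of linear
inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{HTY} L. Hu, K. Tian and C. Yang. Omnipredicting single-index models
with multi-index models. arXiv:2411.13083, 2024.
\bibitem{KKMS} A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio.
Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37, 2008.
\bibitem{KT} V. Kanade and J. Thaler. Distribution-independent reliable
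learning. \emph{COLT}, 2014.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical
queries. \emph{J. ACM}, 45, 1998.
\bibitem{KK} A. R. Klivans and P. Kothari. Embedding hard learning problems
into Gaussian space. \emph{RANDOM}, 2014.
\bibitem{LS} P. M. Long and R. A. Servedio. Random classification noise defeats
all convex potential boosters. \emph{Machine Learning}, 78, 2010.
\bibitem{MV} H. Masnadi-Shirazi and N. Vasconcelos. On the design of loss
functions for classification: theory, robustness to outliers, and SavageBoost.
\emph{NIPS}, 2008.
\bibitem{MP} M. Minsky and S. Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as
real polynomials. \emph{Computational Complexity}, 4, 1994.
\bibitem{RA} H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for
multiclass loss matrices. \emph{JMLR}, 17, 2016.
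\bibitem{RW} M. D. Reid and R. C. Williamson. Composite binary losses.
\emph{JMLR}, 11, 2010. arXiv:0912.3301.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.
\bibitem{RMW} B. van Rooyen, A. K. Menon and R. C. Williamson. Learning with
symmetric label noise: the importance of being unhinged. \emph{NIPS}, 2015.
\bibitem{SSS} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning
kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{Sher} A. A. Sherstov. The pattern matrix method. \emph{SIAM J.
Comput.}, 40, 2011.
\bibitem{Sima} J. \v{S}\'{\i}ma. Training a single sigmoidal neuron is hard.
\emph{Neural Computation}, 14, 2002.
\bibitem{Val} G. Valiant. Finding correlations in subquadratic time, with
applications to learning parities and the closest pair problem. \emph{J. ACM},
62, 2015.
\end{thebibliography}

\end{document}
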